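# Compact extended formulations of Kemeny rank aggregation need Θ(n log n) integer variables

Claude

*Autonomous unpublished manuscript*

Exact methods for Kemeny rank aggregation rely on integer programming formulations, and successive works have sought to reduce their numbers of variables and constraints. This work determines how far the reduction can go for exact formulations whose constraints depend only on the number $n$ of alternatives. We give a formulation with $n\lceil\log_2 n\rceil$ binary variables and $O(n^2)$ constraints and continuous variables that handles complete and incomplete rankings, with and without ties. We then prove that, for large $n$, the fewest binary variables attainable with at most $S$ inequalities is $n\log_2(n/\log_2 S)\pm O(n)$ throughout the range $n^5\le S\le 2^n$. If integer variables of unrestricted range are allowed, $\Omega(n\log n)$ of them are still needed whenever $S\le 2^{n^\gamma}$, for an absolute constant $\gamma>0$. The lower bounds use no complexity assumption, and they apply even to formulations that are correct only for strict complete inputs. They rest on a shattering theorem for sets of rankings and on a geometric theorem that limits how much each integer variable can contribute.

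*Key words:* Group decision-making; Rank aggregation; Mixed-integer extended formulations; Order polytopes.

## 1. Introduction

A recurring task in group decision-making is to merge the rankings of several judges into one collective ranking. Kemeny and Snell (1962) proposed choosing a ranking whose total pairwise disagreement with the judges is smallest. This rule has a strong axiomatic basis (Young and Levenglick 1978), and it is used well beyond elections, for example in metasearch (Dwork et al. 2001). Because computing it is NP-hard (Bartholdi et al. 1989), exact solutions are usually obtained through integer programming.

Much attention has therefore gone to the choice of formulation. Conitzer et al. (2006) treated strict rankings, and Brancotte et al. (2015) allowed ties by using three binary variables for each pair of alternatives. Yoo and Escobedo (2021) introduced the Generalized Kemeny-aggregation Binary Programming formulation (GKBP), which covers tied and incomplete inputs with $n^2-n$ binary variables and $\Theta(n^3)$ constraints. They credited its speed in part to its smaller size. They also showed that decisive majorities in complete rankings can split an instance into ordered blocks that are solved separately. Both directions have been pursued further (Escobedo and Yasmin 2020, Kawashima and Sukegawa 2026). These developments raise a basic question: how small can a formulation of Kemeny aggregation be?

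The theory of extended formulations answers this question when there are no integer variables. The linear ordering polytope has a correlation polytope as a face (Maksimenko 2017), and consequently linear programs for the linear and weak order polytopes have minimum size $2^{\Theta(n)}$ (Davis-Stober et al. 2018). Lower bounds on the number of integer variables began with Hildebrand et al. (2017). Cevallos et al. (2018) proved that subexponential formulations of the matching, cut, and traveling salesman polytopes need $\Omega(n/\log n)$ integer variables, and Schade et al. (2024) obtained nearly linear bounds for stable set and knapsack. Through Maksimenko's face, the bound for cuts transfers to Kemeny aggregation.

To the best of our knowledge, this $\Omega(n/\log n)$ bound, which improves to $\Omega(n)$ for binary variables, is the strongest previously available. The underlying method cannot go much further. It converts a formulation with $k$ integer variables into one linear program, at the cost of a factor of $2^k$ or more in size. Since the weak order polytope has a linear extended formulation of size at most $3^n$, no superlinear bound on $k$ can result.

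This paper makes three contributions. Throughout, formulations are exact, the judges' rankings enter only through the objective function (as in GKBP), and logarithms are in base 2. First, we construct a formulation for generalized Kemeny aggregation with $n\lceil\log n\rceil$ binary variables and $O(n^2)$ constraints. Among polynomial-size formulations whose integer variables are binary, the first count is optimal up to a factor $1+o(1)$ and the second up to a constant factor. Second, we determine the trade-off between the two resources. For large $n$ and $n^5\le S\le 2^n$, the least number $k_{\rm bin}(n,S)$ of binary variables in a formulation with at most $S$ inequalities satisfies

$$
n\log\frac{n}{\log S}-11n\;\le\;k_{\rm bin}(n,S)\;\le\;n\log\frac{n}{\log S}+5n .
$$

The upper bound comes from letting the binary variables select an ordered partition into blocks and solving each block by linear programming. In this sense, block decomposition is an optimal use of binary variables. Third, we show that integer variables of unrestricted range save at most a constant factor when $S\le 2^{n^\gamma}$, where $\gamma>0$ is an absolute constant: for large $n$, at least $(n\log n)/26$ of them are needed. Hence, the minimum number of integer variables in a polynomial-size formulation is $\Theta(n\log n)$.

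The remainder of the paper proceeds as follows. Section 2 fixes notation and defines formulations. Section 3 derives the two new formulations. Section 4 proves a structural property of large sets of rankings, and Section 5 uses it to establish the lower bounds. Section 6 concludes and discusses the limitations of the results.

## 2. Formulations of Kemeny aggregation

Table 1 lists the main symbols. We assume $n\ge2$, and rankings are complete unless stated otherwise.

| Symbol | Meaning |
|---|---|
| $V$ | The set of alternatives $\{1,\dots,n\}$ |
| $r$ | A ranking; $r_i$ is the position of $i$, and smaller is better. A strict ranking is a bijection $V\to\{1,\dots,n\}$ |
| $y^r$ | The vector with $y^r_{ij}=1$ if $r_i\le r_j$ and $y^r_{ij}=0$ otherwise, for $i\ne j$ |
| $\mathbf P^n_{WO}$ | The weak order polytope, the convex hull of all $y^r$ |
| $\mathbf P^n_{LO}$ | The linear ordering polytope, the convex hull of the $y^r$ with $r$ strict |
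| $\mathrm{COR}(m)$ | The correlation polytope $\operatorname{conv}\{\zeta\zeta^{\mathsf T}:\zeta\in\{0,1\}^m\}$ |
| $S,\ k$ | The numbers of inequalities and of integer variables |

**Table 1** Symbols and notation

Following Yoo and Escobedo (2021), a Kemeny consensus is a ranking $r$ for which $y=y^r$ maximizes

$$
\sum_{i\ne j}c_{ij}(2y_{ij}-1). \tag{1}
$$

For complete inputs, each judge adds $1$ to $c_{ij}$ if the judge ranks $i$ at least as well as $j$, and adds $-1$ otherwise. Incomplete inputs change only the matrix $[c_{ij}]$.

**Definition 2.1** *Consider a polyhedron $Q$, in a space of any dimension, described by $S$ inequalities and any number of equations. Let $w$ and $y$ be affine maps from this space to $\mathbb R^k$ and $\mathbb R^{n(n-1)}$, respectively. A point $\xi\in Q$ is* feasible *if $w(\xi)\in\mathbb Z^k$.*

*The triple $(Q,w,y)$ is a* formulation *of size $S$ with $k$ integer variables if, for every profile of strict complete rankings, the maximum of (1) over the feasible points is attained and equals its maximum over the rankings. The formulation is* binary *if $w(Q)\subseteq[0,1]^k$. It is* universal *if the vectors $y(\xi)$ of the feasible points have convex hull $\mathbf P^n_{WO}$.*

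A universal formulation is correct for every matrix $[c_{ij}]$, and hence for tied and incomplete inputs. GKBP is binary and universal. Our constructions are universal, whereas our lower bounds do not require universality. Continuous variables and the magnitudes of coefficients are unrestricted.

For a formulation, define the affine map $x$ by $x_{ij}=(1+y_{ij}-y_{ji})/2$.

**Lemma 2.2** *In every formulation, $x(\xi)\in\mathbf P^n_{LO}$ for all feasible $\xi$. Moreover, every strict ranking $r$ has a feasible point $\xi^r$ with $x(\xi^r)=y^r$.*

*Proof.* For strict complete inputs, $c$ is antisymmetric, so (1) equals $2\sum_{i\ne j}c_{ij}x_{ij}$. The $x$-vector of a ranking with ties is the midpoint of the vectors of two strict rankings that break those ties in opposite ways. Thus, the optimum over rankings is the maximum of this linear function over $\mathbf P^n_{LO}$.

Let one judge put $i,j$ first, in this order. Let a second judge put $i,j$ last, in this order, and reverse the first judge's order of the other alternatives. Together they add $2$ to $c_{ij}$, add $-2$ to $c_{ji}$, and change nothing else (McGarvey 1953). Hence, every nonzero antisymmetric matrix with even integer entries arises from a profile.

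Both $x(\xi)$ and $\mathbf P^n_{LO}$ satisfy $x_{ij}+x_{ji}=1$. If $x(\xi)\notin\mathbf P^n_{LO}$, one of these matrices therefore strictly separates them, and the formulation returns too large a value. This proves the first claim. For the second, take $r$ as the only input. Then $y^r$ is the unique maximizer over $\mathbf P^n_{LO}$, and the formulation must attain it. ■

We fix one point $\xi^r$ for each strict ranking $r$. For $w^*\in\mathbb Z^k$, the set $\{\xi\in Q:w(\xi)=w^*\}$ is called a *fiber*. A fiber is a polyhedron with at most $S$ inequalities, and all of its points are feasible.

## 3. Exact formulations with few binary variables

Both constructions use the standard translation of Boolean circuits into linear constraints (see, e.g., Yannakakis 1991). Each gate receives a continuous variable $g$. A NOT gate with input $a$ is expressed by $g=1-a$, and an AND gate with inputs $a,b$ is expressed by

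$$
g\le a,\qquad g\le b,\qquad g\ge a+b-1,\qquad g\ge0. \tag{2}
$$

When the inputs of the circuit are binary, these constraints force every gate to take its correct value.

### 3.1. Deriving a formulation of quadratic size

A ranking can be specified by writing each position in binary. Cevallos et al. (2018) likewise gave a formulation of the traveling salesman problem with $O(n\log n)$ integer variables. Comparing all pairs of positions separately would take $\Theta(n^2\log n)$ gates. The next lemma removes the logarithmic factor by means of sorting networks, which Goemans (2015) used to formulate the permutahedron.

**Lemma 3.1** *Let $N$ be a power of two. There is a circuit with $O(N^2)$ gates that takes integers $p_1,\dots,p_N,p'_1,\dots,p'_N\in\{0,\dots,4N-1\}$, written in binary, and decides for all $i,j$ whether $p_i\le p'_j$.*

*Proof.* See Appendix A.

**Theorem 3.2** *There is a universal binary formulation with $n\lceil\log n\rceil$ binary variables and $O(n^2)$ constraints and continuous variables. Every binary formulation has size at least $n(n-1)/2$.*

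*Proof.* Give each alternative $i$ a number $p_i$ with $\lceil\log n\rceil$ bits. Pad this list with zeros to length $N=2^{\lceil\log n\rceil}$, apply Lemma 3.1 to two copies of it, and let $y_{ij}$ be the output for $p_i\le p_j$. Every list induces a ranking, and every ranking is induced by some list. Translating the circuit proves the first claim.

For the second claim, consider a direction that preserves all equations and the left-hand sides of all $S$ inequalities. The line through a feasible point in this direction lies in $Q$. Since $w$ is bounded on $Q$, it is constant on this line, so the whole line is feasible. By Lemma 2.2, $x$ is also constant on it. On the solution set of the equations, $x$ is therefore an affine function of the $S$ left-hand sides. Its image contains $\mathbf P^n_{LO}$, which has dimension $n(n-1)/2$. ■

### 3.2. Deriving a block formulation

The decomposition of Yoo and Escobedo (2021) reads an ordered partition from the data and then solves each block separately. In the next formulation, the binary variables choose the partition.

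We use the flow description of the weak order polytope due to Davis-Stober et al. (2018). Take the subsets of $\{1,\dots,s\}$ as nodes, with an arc $X\to Y$ whenever $X\subsetneq Y$, and send one unit of flow from the empty set to the full set. Let $u_{aa'}$ be the total flow on arcs with $a\in Y\setminus X$ and $a'\notin X$. Paths correspond to rankings, so the resulting vectors $u$ form exactly $\mathbf P^s_{WO}$. This description has fewer than $3^s$ inequalities.

**Theorem 3.3** *For every integer $s$ with $2\le s\le n$, there is a universal binary formulation of size $O(n^4+n3^s)$ with at most $n\log(6n/s)$ binary variables.*

*Proof.* Let $B=2^{\lceil\log(2n/s+1)\rceil}$, so that $B\le6n/s$. The binary variables give each alternative $i$ a label $\lambda_i\in\{0,\dots,B-1\}$. Block $b$ consists of the alternatives with label $b$, and it is *small* if it has at most $s$ members. Using a running count for each label, a circuit with $O(n^3)$ gates computes the following bits:

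- $o_{ij}=1$ if and only if $\lambda_i\le\lambda_j$;
- $f_{ij}=1$ if and only if $i$ and $j$ lie in the same small block;
- $\theta_{iba}=1$ if and only if block $b$ is small and $i$ is its $a$-th member in index order, for $1\le a\le s$.

For each block $b$, introduce a vector $u^b\in\mathbf P^s_{WO}$ through the flow description. For all $i\ne j$, all $b$, and all $a\ne a'$, impose

$$
0\le y_{ij}\le1,\qquad |y_{ij}-o_{ij}|\le f_{ij},\qquad |y_{ij}-u^b_{aa'}|\le2-\theta_{iba}-\theta_{jba'}. \tag{3}
$$

The total size is $O(n^3+n^2Bs^2+B3^s)=O(n^4+n3^s)$.

Fix the labels. Constraints (3) say that $y_{ij}=u^b_{aa'}$ when $i,j$ are members $a,a'$ of a small block $b$, and that $y_{ij}=o_{ij}$ otherwise. They do not restrict the vectors $u^b$, and $y$ is an affine function of those vectors. If every $u^b$ is a vertex, then $y$ represents a ranking: the blocks are ordered by label, each small block is ordered according to $u^b$, and each remaining block is fully tied. Hence, $y\in\mathbf P^n_{WO}$ at every feasible point.

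Conversely, scan the tie classes of any ranking from best to worst. Add a class to the current block if the block then has at most $s$ members, and otherwise start a new block with it. Each resulting block is small or is a single tie class. Any two consecutive blocks together have more than $s$ members, so there are at most $2n/s+1\le B$ blocks. Thus, every ranking is represented. ■

## 4. A structural property of large sets of rankings

A formulation with few binary variables must place many rankings in one fiber. This section shows that every large set of rankings contains a configuration that is difficult for linear programs.

### 4.1. Shattered sequences

**Definition 4.1** *A set $F$ of strict rankings* shatters *a sequence of distinct alternatives if the following holds. For every division of the sequence into three possibly empty parts, called front, middle, and back, some ranking in $F$ places the three parts in this order and ranks the middle part in the order of the sequence.*

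Nothing is required of the order within the front or the back, or of the other alternatives. A stronger notion, which requires all orders of the sequence to occur, was studied by Raz (2000) and by Cibulka and Kynčl (2012). Under that notion, excluding shattered sets of a fixed size does not in general give a bound of the form $C^n$. Definition 4.1 admits such a bound, with $C$ linear in the length of the sequence.

We begin with a counting lemma. Its induction follows Pajor's (1985) proof of the Sauer–Shelah lemma and the version for integer-valued functions of Mendelson and Vershynin (2003). Related multivalued lemmas were used for hardness results by Daniely et al. (2015).

Let $U$ be a finite set and let $G\subset\mathbb Z^U$ be finite. For $T\subseteq U$ and $h\in\mathbb Z^T$, say that $G$ *splits* $(T,h)$ if, for every $\sigma\in\{-1,0,1\}^T$, some $g\in G$ satisfies $\operatorname{sign}(g_i-h_i)=\sigma_i$ for all $i\in T$. Taking $\sigma=0$ shows that $h$ is then the restriction of a member of $G$.

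**Lemma 4.2** *The following inequality holds, where the sum is over the pairs split by $G$:*

$$
|G|\le\sum_{(T,h)}2^{|U|-|T|}.
$$

*Proof.* See Appendix B.

**Theorem 4.3** *Let $t\ge1$. If a set $F$ of strict rankings of $n$ alternatives shatters no sequence of length $t$, then $|F|\le(64t)^n$.*

*Proof.* For an integer $j\ge0$, put $M=4t\,2^j$ and $N=n/2^j$. We prove the following claim.

*Claim.* Let $U\subseteq V$ with $|U|\le N$. Let $G$ be a set of restrictions to $U$ of members of $F$, all congruent to one another coordinatewise modulo $M$. Then $|G|\le16^N$.

If $M\ge n$, then $|G|\le1$. We proceed by downward induction on $j$ and assume $M<n$. Divide the positions $1,\dots,n$ into $\lceil n/M\rceil\le2n/M$ intervals, each containing at most $M$ positions.

Suppose that $G$ splits $(T,h)$. The entries of $h$ are distinct positions. Assume that $t$ of them lie in one interval, and list the corresponding alternatives by increasing $h_i$. For such an alternative $i$ and any $g\in G$, the congruence gives

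$$
g_i<h_i\ \Longrightarrow\ g_i\le h_i-M,\qquad\qquad g_i>h_i\ \Longrightarrow\ g_i\ge h_i+M.
$$

Thus, sign $-1$ places $i$ before the interval, sign $1$ places it after the interval, and sign $0$ places it at $h_i$. Since all sign patterns occur, $F$ shatters this sequence, which is a contradiction. It follows that $|T|\le2tn/M=N/2$.

Now fix $T\subseteq U$ with $|T|\le N/2$. The restrictions of members of $G$ to $T$ fall into at most $2^{|T|}$ congruence classes modulo $2M$. By induction, each class has at most $16^{N/2}=4^N$ members. Hence, there are at most $2^{|T|}4^N$ vectors $h$ for which $G$ splits $(T,h)$. Lemma 4.2 gives

$$
|G|\le\sum_{T\subseteq U}2^{|U|-|T|}\,2^{|T|}\,4^N=4^{|U|}\,4^N\le16^N,
$$

which proves the claim.

Finally, $F$ falls into at most $(4t)^n$ congruence classes modulo $4t$. By the claim with $j=0$, each has at most $16^n$ members. ■

The theorem is sharp apart from the constant 64. Suppose that $s$ divides $n$, and fix an ordered partition into blocks of size $s$. There are $(s!)^{n/s}\ge(s/e)^n$ strict rankings that respect it. They shatter no sequence of length $s+1$, because two alternatives from different blocks appear in only one order.

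### 4.2. From shattered sequences to correlation polytopes

Given distinct alternatives $\alpha_1,\beta_1,\dots,\alpha_m,\beta_m$, define the linear functions

$$
z_i(x)=x_{\alpha_i\beta_i},\qquad e_{ij}(x)=x_{\alpha_i\beta_j}+x_{\alpha_j\beta_i}\quad(i\ne j).
$$

These expressions underlie the fence inequalities of Grötschel et al. (1985) and their extension by Koppen (1995).

**Lemma 4.4**

*(a) Every strict ranking satisfies $e_{ij}\ge z_iz_j$.*

*(b) If $F$ shatters $(\alpha_1,\beta_1,\dots,\alpha_m,\beta_m)$, then for every $\zeta\in\{0,1\}^m$ some ranking in $F$ satisfies $z_i=\zeta_i$ for all $i$ and $e_{ij}=\zeta_i\zeta_j$ for all $i\ne j$.*

*Proof.* If $z_i=z_j=1$ and $e_{ij}=0$, the ranking contains the cycle $\alpha_i\succ\beta_i\succ\alpha_j\succ\beta_j\succ\alpha_i$. This proves (a).

For (b), put $\alpha_i$ and $\beta_i$ in the middle when $\zeta_i=1$. When $\zeta_i=0$, put $\beta_i$ in the front and $\alpha_i$ in the back. Then $\alpha_i$ precedes $\beta_j$ exactly when $\zeta_i=\zeta_j=1$ and $i\le j$. ■

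The next proposition extends Maksimenko's (2017) embedding from the whole polytope to arbitrary convex subsets that contain a shattering family.

**Proposition 4.5** *Suppose that $F$ shatters a sequence of length $4m$. Let $C\subseteq\mathbf P^n_{LO}$ be a convex set containing $y^r$ for all $r\in F$. Then $\mathrm{COR}(m)$ is a linear image of the intersection of $C$ with an affine subspace.*

*Proof.* Index the $2m$ consecutive pairs of the sequence by $1,\dots,m,1',\dots,m'$. Let $E$ be the affine subspace defined, for $i,j\in\{1,\dots,m\}$, by

$$
e_{ii'}=0,\qquad z_i+z_{i'}=1,\qquad e_{ij}+e_{ij'}=z_i\quad(i\ne j). \tag{4}
$$

Write $x\in C\cap E$ as a convex combination of strict rankings with positive weights. Each of these rankings has $e_{ii'}=0$. By Lemma 4.4(a), each satisfies $z_i+z_{i'}\le1$, so (4) forces equality. Each then satisfies

$$
e_{ij}+e_{ij'}\ge z_iz_j+z_iz_{j'}=z_i .
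$$

Again (4) forces equality, and therefore $e_{ij}=z_iz_j$ in each of these rankings.

Consequently, the matrix with diagonal entries $z_i(x)$ and off-diagonal entries $e_{ij}(x)$ lies in $\mathrm{COR}(m)$. By Lemma 4.4(b), applied with $\zeta_{i'}=1-\zeta_i$, every vertex of $\mathrm{COR}(m)$ arises from a point of $C\cap E$. The result follows by convexity. ■

## 5. Lower bounds on the number of integer variables

### 5.1. Binary variables

Kaibel and Weltge (2015) proved that a polyhedron having $\mathrm{COR}(m)$ as an affine image needs at least $1.5^m$ inequalities. This limits the number of rankings that any one linear program can handle.

**Theorem 5.1** *Let $C\subseteq\mathbf P^n_{LO}$ be an affine image of a polyhedron described by at most $S$ inequalities, where $S\ge2$. Then $C$ contains $y^r$ for at most $(700\log S)^n$ strict rankings $r$.*

*Proof.* Let $F$ be the set of these rankings, and put $m=\lfloor\log_{1.5}S\rfloor+1\le2.71\log S$. Since $1.5^m>S$, Proposition 4.5 shows that $F$ shatters no sequence of length $4m$. Theorem 4.3 gives $|F|\le(256m)^n\le(700\log S)^n$. ■

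**Theorem 5.2** *Every binary formulation of size at most $S$, where $S\ge2$, satisfies*

$$
k\ge n\log\frac{n}{\log S}-11n .
$$

*Conversely, for all sufficiently large $n$ and all $S$ with $n^5\le S\le2^n$, there is a universal binary formulation of size at most $S$ with $k\le n\log(n/\log S)+5n$.*

*Proof.* There are at most $2^k$ nonempty fibers, so one of them contains $\xi^r$ for at least $n!/2^k$ strict rankings $r$. By Lemma 2.2, its image under $x$ satisfies the hypothesis of Theorem 5.1. Hence,

$$
2^k\ge\frac{n!}{(700\log S)^n}\ge\left(\frac{n}{700e\log S}\right)^n .
$$

The lower bound follows because $700e<2^{11}$.

For the upper bound, apply Theorem 3.3 with $s=\lfloor(\log S)/3\rfloor$. For large $n$, we have $2\le s\le n$ and $s\ge(\log S)/4$. Since $n\le S^{0.2}$ and $3^s\le S^{0.53}$, the size is $O(S^{0.8})$, which is at most $S$ for large $n$. The number of binary variables is at most $n\log(24n/\log S)$, and $24<2^5$. ■

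In particular, binary formulations of size $2^{n^{o(1)}}$ need $(1-o(1))n\log n$ binary variables, which matches Theorem 3.2. Semidefinite constraints do not change this conclusion.

**Corollary 5.3** *In Definition 2.1, let $Q$ instead be described by equations and a linear matrix inequality of order $S\ge2$. Then every binary formulation satisfies $k\ge n\log n-\frac{13}{2}n\log\log S-O(n)$.*

*Proof.* Lee et al. (2015) proved that a semidefinite description having $\mathrm{COR}(m)$ as an affine image has order $2^{\Omega(m^{2/13})}$. Neither Lemma 2.2 nor Proposition 4.5 requires $Q$ to be polyhedral. The preceding lower-bound argument therefore applies with $m=O((\log S)^{13/2})$. ■

### 5.2. Integer variables of unrestricted range

When the ranges are unrestricted, all $n!$ points $\xi^r$ may lie in different fibers. Cevallos et al. (2018) handle this difficulty with the flatness theorem, at the cost of a factor $k^{O(k)}$ for constant accuracy. In the argument below, such a loss would give only $k=\Omega(n)$. The next theorem reduces the loss to $2^{O(k)}$. It shows that many of the points can be moved into a single fiber by mixing each with a small amount of the others.

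**Theorem 5.4** *Let $R$ be a finite nonempty set, let $w^r\in\mathbb Z^k$ for $r\in R$, and let $q\ge2$ be an integer. There are $w^*\in\mathbb Z^k$ and $F\subseteq R$ such that*

$$
|F|\ge\frac{|R|}{2(16q^2)^k}
\qquad\text{and}\qquad
w^*\in\Big(1-\frac1q\Big)w^r+\frac1q\operatorname{conv}\{w^{r'}:r'\in R\}\quad\text{for all }r\in F.
$$

*Proof.* See Appendix C.

Because the mixing perturbs the rankings, we need a lower bound for linear programs that tolerates a constant error. For $\zeta\in\{0,1\}^m$, let $\delta(\zeta)$ be the cut vector, with entries $\delta_{ij}(\zeta)=\zeta_i+\zeta_j-2\zeta_i\zeta_j$ for $i<j$. We use the following case of the result that small linear programs for Max-Cut have integrality gap close to 2.

**Theorem 5.5 (Kothari et al. 2017, Corollary 1.3)** *There is $\gamma_0>0$ such that the following holds for all sufficiently large $m$. Let $D$ be a polytope containing all cut vectors $\delta(\zeta)$. Suppose that, for all nonnegative edge weights, the maximum weight over $D$ is at most $3/2$ times the maximum weight of a cut. Then every linear extended formulation of $D$ has at least $2^{m^{\gamma_0}}$ inequalities.*

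**Theorem 5.6** *There is an absolute constant $\gamma>0$ such that, for all sufficiently large $n$, every formulation of size at most $2^{n^\gamma}$ has at least $(n\log n)/26$ integer variables.*

*Proof.* Put $\gamma=\gamma_0/3$ and $m=\lceil\sqrt n\rceil$. Apply Theorem 5.4 to the set of all strict rankings, with $w^r=w(\xi^r)$ and $q=20$. We obtain a vector $w^*$ and a set $F$ with

$$
|F|\ge\frac{n!}{2\cdot6400^k}. \tag{5}
$$

Let $Q^*$ be the fiber of $w^*$. Since $Q$ is convex and $w$ is affine, for each $r\in F$ there is a convex combination $\eta^r$ of the points $\xi^{r'}$ such that

$$
\hat\xi^r=\tfrac{19}{20}\,\xi^r+\tfrac1{20}\,\eta^r\in Q^* .
$$

Note that $x(\eta^r)\in\mathbf P^n_{LO}$.

Suppose that $F$ shatters a sequence of length $2m$. Define $z_i$ and $e_{ij}$ as in Section 4.2, and put $g_{ij}=z_i+z_j-2e_{ij}$. Consider the polytope

$$
D=\Big\{d\in[0,1]^{\binom m2}:\ \text{some }\xi\in Q^*\text{ satisfies } d_{ij}\le g_{ij}(x(\xi))+\tfrac14\text{ for all }i<j\Big\}.
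$$

It has an extended formulation with at most $S+2m^2$ inequalities. We verify the two hypotheses of Theorem 5.5.

First, fix $\zeta\in\{0,1\}^m$ and choose $r\in F$ as in Lemma 4.4(b), so that $g_{ij}(y^r)=\delta_{ij}(\zeta)$. Since $g_{ij}\ge-4$ on $\mathbf P^n_{LO}$,

$$
g_{ij}(x(\hat\xi^r))\ge\tfrac{19}{20}\,\delta_{ij}(\zeta)-\tfrac4{20}\ge\delta_{ij}(\zeta)-\tfrac14 .
$$

Thus, $\delta(\zeta)\in D$.

Second, fix edge weights $\omega_{ij}\ge0$ and let $\mu$ be the maximum weight of a cut. By Lemma 4.4(a), every strict ranking satisfies $g_{ij}\le\delta_{ij}(z)$. Hence, $\sum\omega_{ij}g_{ij}\le\mu$ holds on $\mathbf P^n_{LO}$, which contains $x(Q^*)$ by Lemma 2.2. A uniformly random cut shows that $\sum\omega_{ij}\le2\mu$. Every $d\in D$ therefore satisfies

$$
\sum\omega_{ij}d_{ij}\le\mu+\tfrac14\sum\omega_{ij}\le\tfrac32\,\mu .
$$

Theorem 5.5 now gives $2^{n^\gamma}+2m^2\ge2^{m^{\gamma_0}}$, which is false for large $n$. Therefore, $F$ shatters no sequence of length $2m$, and Theorem 4.3 yields $|F|\le(128m)^n$. Together with (5), this gives

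$$
k\log6400\ge\tfrac12\,n\log n-O(n).
$$

Since $\log6400<13$, the theorem follows. ■

The lower bounds also hold for mixed-integer extended formulations of the weak order, partial order, semiorder, interval order, and acyclic subgraph polytopes on $n$ elements. Each of these has $\mathbf P^n_{LO}$ as the face on which $y_{ij}+y_{ji}=1$ for all $i\ne j$. Adding these equations gives a formulation in the sense of Definition 2.1 with the same $S$ and $k$.

## 6. Conclusion

This paper shows that $\Theta(n\log n)$ integer variables are necessary and sufficient for an exact polynomial-size formulation of Kemeny aggregation whose constraints do not depend on the input. For binary variables, it determines the trade-off with the number of inequalities up to an additive $O(n)$, for all sizes between $n^5$ and $2^n$. Ties and incompleteness cost nothing at this precision, since the lower bounds use only strict complete inputs and the constructions handle all inputs.

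The results have three limitations. First, they concern the size of a formulation rather than the time needed to solve it. The new formulations may have weaker linear relaxations than GKBP, and no computational advantage is claimed for them. Second, the lower bounds do not cover constraints generated from the data, such as those obtained by Condorcet-type preprocessing, and the formulation must be correct for any number of judges. Third, for integer variables of unrestricted range, the leading constant is determined only to lie between $1/26$ and $1$. Whether such variables obey the same trade-off as binary variables remains open.

## Appendices

### A. Proof of Lemma 3.1

Let $T(N)$ be the number of gates needed, so that $T(1)=O(1)$. For $N\ge2$, first replace each of the $2N$ input numbers by the number of distinct input values smaller than it. This preserves all comparisons, including equalities.

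To compute the replacements, attach to each number its index and sort the records by value. The network of Batcher (1968) does this with $O(N\log^2N)$ comparators, each of which takes $O(\log N)$ gates. Scan the sorted list with a counter that starts at zero and increases whenever the value changes, and write the counter into each record. Then sort the records by index. Altogether, this takes $O(N\log^3N)$ gates.

The new values lie in $\{0,\dots,2N-1\}$, which is the permitted range for lists of length $N/2$. Divide each list into halves, and apply the construction recursively to the four pairs of halves. This gives $T(N)\le4T(N/2)+O(N\log^3N)$. Dividing by $N^2$ and summing over the levels of the recursion,

$$
\frac{T(N)}{N^2}\le T(1)+O\Big(\sum_{j\ge1}\frac{j^3}{2^j}\Big)=O(1).\qquad■
$$

### B. Proof of Lemma 4.2

We use induction on $|U|$. If $U=\emptyset$, then $|G|\le1$, and a nonempty $G$ splits the empty pair.

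Otherwise, fix $v\in U$. For each integer $a$, let $G_a$ consist of the restrictions to $U\setminus\{v\}$ of those $g\in G$ with $g_v=a$. For $T\subseteq U\setminus\{v\}$ and $h\in\mathbb Z^T$, let $\nu(T,h)$ be the number of values $a$ for which $G_a$ splits $(T,h)$. By induction,

$$
|G|=\sum_a|G_a|\le\sum_{(T,h)}\nu(T,h)\,2^{|U|-1-|T|}. \tag{6}
$$

Consider a pair with $\nu=\nu(T,h)\ge1$. Then $G$ splits $(T,h)$, which contributes $2\cdot2^{|U|-1-|T|}$ to the sum in the lemma.

In addition, let $a$ be any of the $\nu$ values other than the smallest and the largest, and extend $h$ by $h_v=a$. Then $G$ splits the extended pair on $T\cup\{v\}$, because the smallest value, $a$ itself, and the largest value supply the three signs at $v$. Each of these $\max(\nu-2,0)$ pairs contributes $2^{|U|-1-|T|}$.

The total contribution is at least the term of $(T,h)$ in (6). Different pairs $(T,h)$ produce different pairs split by $G$, so the lemma follows. ■

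### C. Proof of Theorem 5.4

The case $k=0$ is trivial, so assume $k\ge1$. We use two lemmas. The first is the integer centerpoint theorem (see Basu and Oertel 2017), whose short proof is included.

**Lemma C.1** *Let $R$ be a finite nonempty set, and let $u^r\in\mathbb Z^k$ for $r\in R$. There is $o\in\mathbb Z^k$ such that every closed halfspace containing $o$ contains $u^r$ for at least $2^{-k}|R|$ elements $r$.*

*Proof.* Doignon's (1973) theorem states that finitely many convex sets in $\mathbb R^k$ have a common integer point if every $2^k$ or fewer of them do. Apply it to the sets $\operatorname{conv}\{u^r:r\in X\}$, where $X\subseteq R$ and $|X|>(1-2^{-k})|R|$. Any $2^k$ such sets $X$ share an element, so all of the convex hulls contain a common integer point $o$. If a closed halfspace containing $o$ contained $u^r$ for fewer than $2^{-k}|R|$ elements, the remaining elements would form one of the sets $X$, and its convex hull would miss $o$. ■

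The second lemma uses the symmetric regions of Macbeath (1952) and the averaging argument of Stein (1956).

**Lemma C.2** *Let $P\subset\mathbb R^d$, with $d\ge1$, be a polytope with $0$ in its interior. Put $M=P\cap(-P)$ and let $\rho>0$. There is a closed halfspace $H$ with $0$ on its boundary such that $P\cap H$ can be covered by at most $2^{d+1}(1+2/\rho)^d$ translates of $\rho M$.*

*Proof.* For $p\in P$, put $M_p=P\cap(2p-P)$. Convexity gives

$$
M_{\lambda p+(1-\lambda)p'}\supseteq\lambda M_p+(1-\lambda)M_{p'}\qquad(0\le\lambda\le1).
$$

By the Brunn–Minkowski inequality, $\varphi(p)=\operatorname{vol}(M_p)^{1/d}$ is concave on $P$. It has a supergradient at the interior point $0$. Hence, there is a closed halfspace $H$ with $0$ on its boundary such that $\varphi\le\varphi(0)$ on $C=P\cap H$. If the supergradient is zero, any such halfspace will do.

By Fubini's theorem,

$$
\int_C\operatorname{vol}\big(C\cap(2p-C)\big)\,dp=\int_C\operatorname{vol}\Big(\frac{p'+C}{2}\Big)\,dp'=2^{-d}\operatorname{vol}(C)^2 .
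$$

Therefore, some $p\in C$ satisfies

$$
2^{-d}\operatorname{vol}(C)\le\operatorname{vol}\big(C\cap(2p-C)\big)\le\operatorname{vol}(M_p)\le\operatorname{vol}(M).
$$

Since $M$ is symmetric about $0$, the set $M^+=M\cap H\subseteq C$ has volume $\operatorname{vol}(M)/2\ge2^{-d-1}\operatorname{vol}(C)$.

Let $p_1,\dots,p_N\in C$ be points whose pairwise differences lie outside $\rho M$. The sets $p_i+(\rho/2)M^+$ are disjoint and are contained in $C+(\rho/2)C=(1+\rho/2)C$. Comparing volumes gives $N\le2^{d+1}(1+2/\rho)^d$. For a maximal collection of such points, the translates $p_i+\rho M$ cover $C$. ■

*Proof of Theorem 5.4.* Choose $R_1\subseteq R$ with $|R_1|\ge q^{-k}|R|$ on which the vectors $w^r$ are congruent modulo $q$. For $r\in R_1$, write $w^r=w^\circ+qu^r$ with $w^\circ,u^r\in\mathbb Z^k$. Apply Lemma C.1 to the vectors $u^r$. After replacing $w^\circ$ by $w^\circ+qo$ and each $u^r$ by $u^r-o$, we may assume that $o=0$.

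The polytope $P_1=\operatorname{conv}\{u^r:r\in R_1\}$ contains $0$, since otherwise some closed halfspace containing $0$ would miss it. Let $P$ be the face of $P_1$ that has $0$ in its relative interior. Choose a linear function $f$ such that $f\le0$ on $P_1$, with equality exactly on $P$; take $f=0$ if $P=P_1$.

Let $g$ be any linear function. For sufficiently large $\lambda$, the points $u^r$ that satisfy $g+\lambda f\ge0$ are exactly those in $P$ that satisfy $g\ge0$. The set $\{g+\lambda f\ge0\}$ is either a closed halfspace containing $0$ or the whole space. Hence,

$$
\big|\{r\in R_1:\ u^r\in P,\ g(u^r)\ge0\}\big|\ge2^{-k}|R_1|. \tag{7}
$$

If $P=\{0\}$, take $F=\{r\in R_1:u^r=0\}$ and $w^*=w^\circ$. The theorem then follows from (7).

Otherwise, apply Lemma C.2 in the linear span of $P$, with $\rho=1/(2q-2)$. Since $1+2/\rho<4q$, the cover consists of at most $2(8q)^k$ translates of $\rho M$. By (7), one of them contains $u^r$ for all $r$ in a set $F\subseteq R_1$ with

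$$
|F|\ge\frac{2^{-k}q^{-k}|R|}{2(8q)^k}=\frac{|R|}{2(16q^2)^k}.
$$

Fix $r_0\in F$ and put $w^*=w^\circ+(q-1)u^{r_0}\in\mathbb Z^k$. For $r\in F$, we have $u^{r_0}-u^r\in2\rho M$, so the point $p=(q-1)(u^{r_0}-u^r)$ lies in $M\subseteq P_1$. Thus, $w^\circ+qp\in\operatorname{conv}\{w^{r'}:r'\in R_1\}$, and

$$
\Big(1-\frac1q\Big)w^r+\frac1q\,(w^\circ+qp)=w^\circ+(q-1)u^r+p=w^*.\qquad■
$$
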